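# From least action to total least squares in linear recurrent networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the neuronal least-action (NLA) principle, a teacher nudges the output neurons while synapses reduce somato-dendritic mismatch errors. For infinitesimal nudging, this is gradient descent on the output cost. We ask what a recurrent network retains when the nudging strength $\beta$ is fixed, plasticity runs on, and the teacher is finally removed. All-to-all threshold-linear networks with self-connections accumulate only a finite action for any targets within their linear range, however unpredictable. For linear neurons, averaged plasticity and data with nonsingular second moments, we identify what is learned. At every $\beta>0$ and from almost every initialization, the released outputs converge to a *total* least-squares fit, whenever that fit is solvable. Its metric is set by the hidden neurons and is Euclidean in their absence. A weakly nudged single output, started from zero weights, first approaches ordinary least squares. At an explicit time of order $\beta^{-2}$ it switches to total least squares, within an interval that does not grow as $\beta\to0$. Weighted total least squares is also the limit without self-connections, for a single output reciprocally connected to hidden neurons, provided the Hessian of the Lagrangian stays nonsingular in the limit.

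## Introduction

A pupil can reduce the corrections received from a teacher by mastering the task, or by becoming quicker at taking hints. The difference only shows when the teacher leaves. A neuronal network faces the same alternative if its teaching signal acts on the very activity that drives its plasticity.

The NLA principle of Senn *et al.* (2024) describes such a network. Prospective coding keeps the voltages in a moving equilibrium with inputs and targets, and a local rule descends the Lagrangian at every moment. The theory allows arbitrary recurrent connectivity and needs no teacher-free phase. Its authors train a recurrent network on intracortical recordings at fixed nudging, and test it by releasing some neurons from their targets. Their gradient theorem describes each instantaneous weight change. It leaves open where these changes lead, and what the released neurons then compute.

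The available guarantees suggest that they minimize the output cost. For $\beta\to0$ the rule follows the cost gradient (Scellier & Bengio, 2017), as also shown for predictive coding with cycles (Salvatori & Forasassi, 2026). For $\beta\to\infty$, Meulemans *et al.* (2022) bound the cost by the control effort under a strong convexity assumption. In recurrent predictive coding, the response of unclamped neurons has been interpreted as a conditional expectation (Salvatori *et al.*, 2022). In linear feedforward networks the equilibrium energy is a rescaled squared error (Innocenti *et al.*, 2024). It is also known that self-connections permit a trivial solution in which each neuron predicts itself, and they are commonly removed for this reason (e.g. Tang *et al.*, 2023).

Here we show that such solutions can attract the learning dynamics globally, with or without self-connections, and that the way in which they are approached defines an estimator. The ordinary least-squares fit is replaced by the total least-squares fit (Golub & Van Loan, 1980). To our knowledge, this limit has not been identified before.

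We first bound the action of threshold-linear networks. We then determine the limit of learning in linear networks, compute when ordinary least squares is abandoned, and finally remove the self-connections. All proofs are in the Methods.

## Results

### Moving equilibria and the release experiment

We consider $d$ inputs and $n$ neurons, of which $m\ge1$ are outputs and the others hidden. The low-pass filtered input is $x$, the target is $y$, and the voltages are $u=(u_o,u_h)$. We omit the bars that Senn *et al.* place on filtered quantities. With rates $r=(x,\rho(u))$ and weights $W=(W_{\rm in},W_{\rm net})$, the mismatch error and the Lagrangian are

$$e=u-Wr,\qquad L=\tfrac12\|e\|^2+\tfrac\beta2\|y-u_o\|^2 .\tag{1}$$

After the initial transient, the prospective dynamics maintains $\partial L/\partial u=0$. We take this moving equilibrium and the NLA plasticity rule as our model,

$$e=\rho'(u)\cdot W_{\rm net}^{\rm T}e+\beta e^*,\qquad \dot W=\eta\,e\,r^{\rm T}.\tag{2}$$

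Here $\beta>0$, the dot denotes the componentwise product, and $e^*$ equals $y-u_o$ on the outputs and zero elsewhere. Matrix norms are Frobenius norms. A network is *all-to-all* if every entry of $W$, including the self-connections, is plastic.

To *release* a set $\mathcal R$ of outputs, we freeze the weights and delete their nudging terms from $L$. The inputs and the remaining outputs are the *kept* coordinates, and we assume there is at least one. We prescribe these inputs and targets and read out the minimizer of $L$.

### The action is finite for any teacher in the linear range

Let $\rho$ clip its argument to a closed interval $J$. This includes the hard sigmoid, the rectifier and the identity. At an endpoint of $J$, the slope $\rho'$ may take any value in $[0,1]$.

**Theorem 1 (finite action).** *Consider an all-to-all network with such a $\rho$, arbitrary inputs, and targets with components in $J$. Let $W(t)$ be locally absolutely continuous and satisfy Eq. 2 for almost all $t\geq0$. Put $D=\|W(0)-(0,I)\|$.*

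*(i) At all times $\|W(t)-(0,I)\|\le D$, and*

$$\int_0^\infty L\,{\rm d}t\le\frac{D^2}{4\eta}\Big(1+\frac{1+D^2}{\beta}\Big).\tag{3}$$

*(ii) Assume also that $J$ is bounded, that $(x,y)$ is bounded and periodic, and that each affine relation $y=f(x)$ holds only on a null set of times. Let $W_\infty$ be any accumulation point of the weights. Then almost every training pair is an error-free equilibrium of the un-nudged network $W_\infty$, and some principal submatrix of its recurrent weights has eigenvalue $1$.*

The bound does not involve the task. It also holds for targets that are independent of the input, so a small Lagrangian is no evidence of learning. Part (ii) shows the price: the un-nudged network becomes singular. Noise is not needed for this, since a sinusoid $x(t)\in[0,1]$ with target $y=x^2$ satisfies the assumptions for the hard sigmoid.

### Linear networks converge to total least squares

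From now on $\rho$ is the identity. We average the plasticity over the data and measure time in units of $1/\eta$, so that

$$\dot W=\langle e\,r^{\rm T}\rangle\tag{4}$$

on the existing synapses. The second-moment matrix $\Sigma$ of $(x,y)$ is assumed positive definite. Thus no combination of the targets is an exact linear function of the input.

Write $M=(0,I)-W$, so that $e=Mr$. Split its columns into $M_v$, for inputs and outputs, and $M_h$, for hidden neurons. The Hessian $\partial^2L/\partial u^2$ is positive definite exactly when $M_h$ has full column rank. We call such weights *regular*. The hidden voltages are then a linear function of $z=(x,u_o)$,

$$r=Ez,\qquad E=\begin{pmatrix}I\\T\end{pmatrix},\qquad T=-(M_h^{\rm T}M_h)^{-1}M_h^{\rm T}M_v .\tag{5}$$

A *following state* is a regular $W$ with $ME=0$. In such a state the nudged outputs equal their targets without any mismatch, whatever the targets are. The matrix $I-W_{\rm net}$ then has an $m$-dimensional kernel, so the weights do not define an input-output map. The response of a released network depends on the direction from which the state is approached.

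To describe this response, fix a positive definite matrix $G$ and a set $\mathcal R$ of $k$ outputs. Among the subspaces of codimension $k$ in $\mathbb R^{d+m}$, take the one with the least mean squared distance to the data in the norm $(z^{\rm T}Gz)^{1/2}$. The problem is *solvable* if this subspace is unique and is a graph over the kept coordinates. That graph is the *total least-squares (TLS) fit in the metric $G$*.

**Theorem 2 (least action yields total least squares).** *Consider a linear all-to-all network with any number of hidden neurons, following Eq. 4 with any fixed $\beta>0$.*

*(i) From every regular initialization, the weights converge exponentially to a following state. Put $G_\infty=I+T_\infty^{\rm T}T_\infty$.*

*(ii) For almost every initialization the following holds. For each $\mathcal R$ whose TLS problem in the metric $G_\infty$ is solvable, the response after release at time $t$ is unique for large $t$ and converges to this TLS fit as $t\to\infty$.*

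*(iii) Without hidden neurons, $G_\infty=I$. With hidden neurons, $G_\infty\to I$ as the initial weights tend to zero.*

Without hidden neurons, the limit is the classical TLS fit and does not depend on $\beta$ at all. In general $z^{\rm T}G_\infty z=\|E_\infty z\|^2$. The released activity therefore lies in a principal subspace of the activity that the whole network, inputs included, shows under teaching.

The case $d=0$ with a partial release is the linear counterpart of the intracortical experiment of Senn *et al.* A single training run yields the TLS fit for every solvable division of the channels into kept and released ones.

### Ordinary least squares is a transient with a sharp end

Consider one output and $d\ge1$ inputs. Let $\theta_{\rm LS}=\Sigma_{xx}^{-1}\Sigma_{xy}$ be the ordinary least-squares solution and $\sigma^2>0$ its mean squared residual. Let $\lambda_1$ and $\mu$ be the smallest eigenvalues of $\Sigma$ and $\Sigma_{xx}$. Under the classical solvability condition $\lambda_1<\mu$, the Euclidean TLS fit is $\theta_{\rm TLS}=(\Sigma_{xx}-\lambda_1I)^{-1}\Sigma_{xy}$. Write $u_o=\theta(t)^{\rm T}x$ for the response after release at time $t$.

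**Theorem 3 (the switch).** *Let a linear all-to-all network with one output follow Eq. 4 from $W(0)=0$, and assume $\lambda_1<\mu$.*

*(i) There are $c,C>0$, depending only on $\Sigma$, such that each $0<\beta<1$ has a switching time $t_\beta$ with*

$$\Big|\,t_\beta-\frac{1}{4\beta^2\sigma^2(1+\|\theta_{\rm LS}\|^2)}\Big|\le\frac C\beta ,\tag{6}$$

$$\|\theta(t)-\theta_{\rm LS}\|\le C\big(\exp(-c\beta t)+(1+t_\beta-t)^{-1/2}\big)\quad\text{for }t\le t_\beta,\tag{7}$$

$$\|\theta(t)-\theta_{\rm TLS}\|\le C\exp\big(-c(t-t_\beta)\big)\quad\text{for }t\ge t_\beta .\tag{8}$$

*(ii) Let the nudging instead fade as $\beta(t)=\beta_0(1+t)^{-\alpha}$ with $0<\beta_0<1$. If $0\le\alpha\le\frac12$, then $\theta(t)\to\theta_{\rm TLS}$. If $\frac12<\alpha\le1$ and $\beta_0$ is small enough, depending on $\alpha$ and $\Sigma$, then $\theta(t)\to\theta_{\rm LS}$.*

Ordinary least squares is thus acquired in a time of order $1/\beta$, kept for a time of order $1/\beta^2$, and lost in a time of order $1$. The limits $\beta\to0$ and $t\to\infty$ do not commute.

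The loss can be severe. Take a scalar input and target with unit second moments and correlation $0<\varrho<1$. The slope changes from $\varrho$ to $1$, and the mean squared error after release rises from $1-\varrho^2$ to $2(1-\varrho)$. For $\varrho<\frac12$ the fully trained network is worse than the untrained one, although its Lagrangian tends to zero.

### Removing self-connections does not restore least squares

We now forbid all self-connections. There is one output, at least one input, and at least one hidden neuron. Every neuron receives all inputs, and the output is reciprocally connected to every hidden neuron. The connectivity among hidden neurons is arbitrary. Absent synapses stay zero.

For regular weights, let $w\in\mathbb R^n$ be a unit vector orthogonal to the columns of $M_h$. For each presynaptic unit $j$, let $\omega_j$ be the sum of $w_i^2$ over its postsynaptic partners $i$, and put $\Omega={\rm diag}(\omega_j)$.

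**Theorem 4 (no self-connections).** *In such a linear network following Eq. 4, the weights converge from every regular initialization. For almost every initialization, one of two alternatives holds:*

*(a) They converge, in finite or infinite time, to weights that are not regular.*

*(b) They converge exponentially to a following state. The released response then converges to the TLS fit in the metric $G_\infty=E_\infty^{\rm T}\Omega_\infty E_\infty$, whenever that fit is solvable.*

*If the connections among hidden neurons contain no directed cycle, (a) cannot occur.*

One hidden neuron suffices. With $W_{\rm in}=0$ and reciprocal weights $1$, the pair is a following state with $G=I$. The limit depends continuously on the initialization (Lemma 1). For $\lambda_1<\mu$, almost all nearby initializations therefore end close to $\theta_{\rm TLS}$.

## Discussion

Recurrence lets a network lower its Lagrangian by amplifying the teacher. In the linear networks above, this amplification grows until the un-nudged network is singular. The mismatch then decays along each principal direction of the activity at a rate given by its variance. The directions of least variance survive longest, and they become the constraints that a released network obeys.

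With regard to least-action learning, these results are consistent with the gradient theorem of Senn *et al.*, which takes $\beta\to0$ at fixed weights. They show that a vanishing mismatch, together with a vanishing *nudged* cost, does not bound the cost after release. Prospective coding matters for this interpretation. A leaky network slows down near a singularity, whereas the NLA voltages relax with the membrane time constant as long as the Hessian is invertible. The switch is accordingly a change in the equilibrium response. This distinguishes it from the deterioration reported by Kinghorn *et al.* (2022), which comes from slow inference.

With regard to unsupervised learning, anti-Hebbian rules are long known to extract minor components and to perform TLS fitting (Xu *et al.*, 1992; see also Kohonen & Oja, 1976), and to tune networks to criticality (Magnasco *et al.*, 2009). The final phase of our dynamics uses that mechanism. What is new is that a supervised rule reaches this phase globally, through hidden neurons and at arbitrarily weak nudging, and when it does so. The proof of Theorem 1 adapts the distance argument for the delta rule (e.g. Cesa-Bianchi *et al.*, 1996). The exponents in Theorem 3(ii) are those of the Robbins–Monro (1951) conditions, although our dynamics is deterministic.

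Several questions remain. Theorems 2–4 concern averaged plasticity in linear neurons, and do not control the effect of a finite learning rate over infinite time. Theorem 1 needs no averaging, but it does not identify the released response, nor does it cover the logistic neurons of the intracortical simulation. Without self-connections, we have not treated several outputs or excluded alternative (a) for cyclic hidden connectivity.

## Methods

### Proving Theorem 1 (finite action)

Put $\Delta=W-(0,I)$. Since $\Delta r=u-\rho(u)-e$,

$$\frac{\rm d}{{\rm d}t}\tfrac12\|\Delta\|^2=\eta\,e^{\rm T}(u-\rho(u))-\eta\|e\|^2 .$$

If $u_i\in J$, then $u_i-\rho(u_i)=0$. Otherwise $\rho'(u_i)=0$, and Eq. 2 gives $e_i=\beta e_i^*$. This vanishes for a hidden neuron. For an output its sign is opposite to that of $u_i-\rho(u_i)$, because the target lies in $J$. Hence $e^{\rm T}(u-\rho(u))\le0$, which gives $\|\Delta\|\le D$ and $\int\|e\|^2\le D^2/(2\eta)$.

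With $\Gamma={\rm diag}\,\rho'(u)$, Eq. 2 reads $\beta e^*=(I-\Gamma)e-\Gamma\Delta_{\rm net}^{\rm T}e$. Each component is a convex combination, so $\|\beta e^*\|^2\le(1+D^2)\|e\|^2$. Inserting this into Eq. 1 proves (i).

For (ii), let $P$ be the period. The rates are bounded and $e$ is square integrable, so the variation of $W$ over $[jP,(j+1)P]$ tends to zero. Along a subsequence, therefore, $W(jP+s)\to W_\infty$ for all $s\in[0,P]$. By (i), $\sum_jL(jP+s)<\infty$ for almost every $s$. For such an $s$ the voltages $u=Wr+e$ are bounded along the subsequence, and any accumulation point satisfies

$$u=W_{\infty,\rm in}\,x(s)+W_{\infty,\rm net}\,\rho(u),\qquad u_o=y(s).$$

The voltage space splits into at most $3^n$ cells. On each, $\rho(u)=\Gamma u+{\rm const}$ with a diagonal $0$–$1$ matrix $\Gamma$. If every $I-W_{\infty,\rm net}\Gamma$ were invertible, $y(s)$ would almost always equal one of finitely many affine functions of $x(s)$. This contradicts the assumption. So some $\det(I-W_{\infty,\rm net}\Gamma)$ vanishes, and this determinant is a principal minor of $I-W_{\infty,\rm net}$. ∎

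### Reducing the linear network to its inputs and outputs

Put $Q=(ME)^{\rm T}ME$ and note that $M_h^{\rm T}ME=0$. Minimizing $L$ over the hidden voltages leaves

$$L=\tfrac12z^{\rm T}Qz+\tfrac\beta2\|y-u_o\|^2 .$$

The second moment $S=\langle zz^{\rm T}\rangle$ of the nudged equilibrium is a smooth function of $Q$ and equals $\Sigma$ at $Q=0$. Let $\ell=\langle L\rangle$. Comparison with $u_o=y$ gives

$$\tfrac12{\rm tr}(QS)\le\ell\le\tfrac12{\rm tr}(Q\Sigma).\tag{9}$$

If $\ell=0$, then $u_o=y$ and $S=\Sigma$, so $Q=0$. Hence the following states are exactly the regular zeros of $\ell$. Because $\partial L/\partial u=0$, Eq. 4 is the gradient flow of $\ell$ in the existing synapses, and $\dot\ell=-\|\dot W\|^2$.

In both architectures,

$$\dot Q=-GSQ-QSG,\qquad\|\dot W\|^2={\rm tr}(QSGS).\tag{10}$$

To see this, note that ${\rm d}(ME)/{\rm d}t=\dot ME+M_h\dot T$, and the second term does not contribute to $\dot Q$. In the all-to-all network $\dot M=-MESE^{\rm T}$, which gives Eq. 10 with $G=E^{\rm T}E$.

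For a single output, $ME=w\nu^{\rm T}$ and $Q=\nu\nu^{\rm T}$, where $\nu=M_v^{\rm T}w=:(-v,a)$. Put $p=S\nu=(p_x,p_o)$ and $\zeta=Ep=(p_x,p_o,\zeta_h)$. Then $\dot W_{ij}=w_i\zeta_j$ on existing synapses, so $w^{\rm T}\dot M=-\zeta^{\rm T}\Omega$. This gives Eq. 10 with $G=E^{\rm T}\Omega E$.

In the setting of Theorem 4,

$$a=w_o-w_h^{\rm T}W_{ho},\qquad\|\dot W\|^2\ge\|p_x\|^2+\|w_h\|^2p_o^2+w_o^2\|\zeta_h\|^2,\tag{11}$$

and $G\succeq\|w_h\|^2I$. At a following state $a=0$, which forces $w_h\ne0$. So in both architectures $G$ is positive definite at every following state.

For a single output we can also minimize over $u_o$ explicitly. Let $\hat o$ be the unit vector of the output coordinate. With $g=\beta/(a^2+\beta)$ and $\kappa=\nu^{\rm T}\Sigma\nu/(a^2+\beta)$,

$$\ell=\tfrac g2\,\nu^{\rm T}\Sigma\nu,\qquad p=\nabla_\nu\ell=g(\Sigma\nu-\kappa a\,\hat o),\qquad\nu^{\rm T}p=2g\ell.\tag{12}$$

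This is the recurrent counterpart of the rescaled error of Innocenti *et al.* (2024).

### Approaching a following state

We use two standard results.

* **Unstable equilibria.** For a smooth vector field on a manifold, consider the equilibria whose linearization has an eigenvalue with positive real part. The points whose trajectories converge to one of them form a null set. This follows from the center-stable manifold theorem (Shub, 1987, Theorem III.7) and a countable covering (Panageas & Piliouras, 2017).
* **Levinson's theorem** (Eastham, 1989, Theorem 1.3.1). Let $A(t)$ be continuous, with $A(t)-U\Lambda U^{-1}$ integrable on $[0,\infty)$ and $\Lambda$ real, diagonal and constant. Then $\dot\phi=-A(t)\phi$ has a fundamental matrix $U(t)\exp(-\Lambda t)$ with $U(t)\to U$.

The next two lemmas hold for both architectures. Below, $c$ and $C$ denote positive constants that may change from line to line.

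**Lemma 1.** *A trajectory that accumulates at a following state converges to it exponentially. The initializations of such trajectories form an open set, on which the limit is continuous.*

*Proof.* Near a following state, Eqs 9 and 10 show that $\ell$ and $\|\dot W\|^2$ both lie between positive multiples of ${\rm tr}\,Q$. There $\dot\ell\le-c\ell$ and $\|\dot W\|\le-C\,{\rm d}\sqrt\ell/{\rm d}t$. A trajectory that comes close enough thus has remaining length at most $C\sqrt\ell$. It stays in the neighborhood and converges exponentially to a nearby zero of $\ell$. Continuous dependence on initial conditions over finite times gives the last statement. ∎

**Lemma 2.** *Outside a null set of initializations, convergence to a following state implies the conclusion of Theorem 2(ii), with $G_\infty$ the limit of the matrix $G$ in Eq. 10.*

*Proof.* The matrix $G_\infty\Sigma$ is similar to $G_\infty^{1/2}\Sigma G_\infty^{1/2}$. Write it as $U\Lambda U^{-1}$, with eigenvalues $0<\lambda_1\le\dots\le\lambda_{d+m}$ and eigenvectors $U_j$. The symmetric matrix has eigenvectors $G_\infty^{-1/2}U_j$. By the principal-axes theorem, the best-fitting subspace of codimension $k$ is unique exactly when $\lambda_k<\lambda_{k+1}$, and is then

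$$\{z:\ U_1^{\rm T}z=\dots=U_k^{\rm T}z=0\}.\tag{13}$$

*Step 1: asymptotic form of $Q$.* Discarding a null set, assume that $I-W_{\rm net}(0)$ is invertible. Then $Q(0)$ has rank $m$. By Eq. 10, $Q(t)=\Phi(t)Q(0)\Phi(t)^{\rm T}$ with $\dot\Phi=-GS\Phi$ and $\Phi(0)=I$. By Lemma 1, $GS\to G_\infty\Sigma$ exponentially. Levinson's theorem gives

$$Q(t)=U(t)\exp(-\Lambda t)\,BB^{\rm T}\exp(-\Lambda t)\,U(t)^{\rm T}\tag{14}$$

for a constant $(d+m)\times m$ matrix $B$ of rank $m$.

Choose a basis of the column space of $B$ whose vectors have their first nonzero entries at distinct positions. After multiplication by $\exp(-\Lambda t)$ and normalization, these vectors converge to independent eigenvectors of $\Lambda$. Hence the range $\mathcal V(t)$ of $Q(t)$ converges to an $m$-dimensional invariant subspace $\mathcal V_\infty$ of $G_\infty\Sigma$.

*Step 2: almost always, $\mathcal V_\infty$ carries the eigenvalues $\lambda_1,\dots,\lambda_m$.* Let $\mathcal U$ be the set of regular weights, restricted to $w_h\ne0$ in the setting of Theorem 4. It is open and contains all following states. Let $\mathcal X$ be the set of pairs $(W,\mathcal V)$ with $W\in\mathcal U$ and $\mathcal V$ an $m$-dimensional subspace containing the range of $Q(W)$.

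Locally $Q=NN^{\rm T}$, where $N=M_v^{\rm T}F$ and $F$ is a smooth orthonormal frame of the complement of the range of $M_h$. The map $W\mapsto N$ is a submersion on $\mathcal U$. In the all-to-all case this is seen by varying $M_v$, and otherwise by varying $W_{\rm in}$ and $W_{ho}$. So $\mathcal X$ is cut out by $md$ independent equations. The Grassmannian has dimension $md$, and hence $\mathcal X$ is a manifold of the same dimension as the weight space.

Let $W$ follow Eq. 4 and let $\mathcal V$ be transported by $\dot\phi=-GS\phi$. By Eq. 10 this defines a smooth vector field on $\mathcal X$, and our trajectory converges to the equilibrium $(W_\infty,\mathcal V_\infty)$.

Since $Q(W_\infty)=0$, the entire Grassmannian over $W_\infty$ is an invariant submanifold of $\mathcal X$. On it, the linearization at $\mathcal V_\infty$ has eigenvalues $\lambda-\lambda'$. Here $\lambda$ is an eigenvalue of $G_\infty\Sigma$ on $\mathcal V_\infty$, and $\lambda'$ is one on the quotient. Unless $\mathcal V_\infty$ carries $\lambda_1,\dots,\lambda_m$, one of these differences is positive.

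The points converging to such equilibria form a null set in $\mathcal X$. Its projection to weight space is null, because the dimensions agree. Each trajectory under consideration lies in $\mathcal U$ from some integer time on, and the flow maps are local diffeomorphisms. The corresponding initializations are therefore null as well.

*Step 3: release.* Suppose the problem for $\mathcal R$ is solvable, with $k=|\mathcal R|\le m$. Then $\lambda_k<\lambda_{k+1}$, so $\mathcal V_\infty$ contains $U_1,\dots,U_k$ by Step 2. The limit of the column space of $\exp(-\Lambda t)B$ thus projects surjectively onto the first $k$ coordinates. The same holds for large $t$, so the first $k$ rows $b_1,\dots,b_k$ of $B$ are independent.

Put $\xi_j=U_j(t)^{\rm T}z$ and $\xi=(\xi_1,\dots,\xi_k)$, and let $z_{\mathcal K}$ be the kept coordinates. The subspace in Eq. 13 is a graph over $z_{\mathcal K}$. For large $t$, the map $z\mapsto(\xi,z_{\mathcal K})$ is therefore bounded with a bounded inverse. By Eq. 14,

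$$\sqrt{z^{\rm T}Qz}=\Big\|\sum_j\exp(-\lambda_jt)\,\xi_jb_j\Big\|\ge c\exp(-\lambda_kt)\|\xi\|-C\exp(-\lambda_{k+1}t)\big(\|\xi\|+\|z_{\mathcal K}\|\big).\tag{15}$$

For large $t$, this shows that $Q$ is positive definite on the released coordinates, so the response is unique.

Let $z^\circ$ be the prescribed inputs and targets. The point with $\xi=0$ and $z_{\mathcal K}=z^\circ$ has $L\le C\exp(-2\lambda_{k+1}t)\|z^\circ\|^2$. The minimizer obeys the same bound, so its kept coordinates tend to $z^\circ$. Eq. 15 then gives $\|\xi\|\le C\exp(-(\lambda_{k+1}-\lambda_k)t)\|z^\circ\|\to0$. The response converges to the point of the subspace in Eq. 13 above $z^\circ$. ∎

### Proving Theorem 2 (least action yields total least squares)

From $\dot M=-MESE^{\rm T}$ and $M_h^{\rm T}ME=0$ we obtain

$$\frac{\rm d}{{\rm d}t}M_h^{\rm T}M_h=0,\qquad\frac{\rm d}{{\rm d}t}\|M\|^2=-2\langle\|e\|^2\rangle .$$

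The trajectory thus stays in a compact set of regular weights and exists for all times, and $\langle\|e\|^2\rangle$ is integrable. Eq. 2 gives $\beta e^*=(I-W_{\rm net})^{\rm T}e$, so

$$\ell\le\tfrac12\big(1+\|M(0)\|^2/\beta\big)\langle\|e\|^2\rangle .$$

Being nonincreasing and integrable, $\ell$ tends to zero. Every accumulation point is a following state, and Lemmas 1 and 2 prove (i) and (ii).

Without hidden neurons $E=I$. If $W(0)=0$, hidden neurons have zero voltage and zero error, and their incoming and outgoing synapses remain zero. Then $T\equiv0$, and the continuity in Lemma 1 proves (iii). ∎

### Proving Theorem 3 (the switch)

Hidden neurons again stay disconnected. Thus $v$ is the input weight vector of the output, $a=1-W_{oo}$ and $\theta=v/a$. The dynamics is $\dot\nu=-p$ with $\nu(0)=\hat o$, and $p$ is given by Eq. 12. Constants in this proof depend only on $\Sigma$. Steps 1 and 2 also hold for time-dependent $\beta$.

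*Step 1: the response stays bounded.* Let $U_j$ be orthonormal eigenvectors of $\Sigma$ with increasing eigenvalues $\lambda_j$, and put $\epsilon_j=U_j^{\rm T}\hat o$. The assumption $\lambda_1<\mu$ implies $\epsilon_1\ne0$ and, by interlacing, $\lambda_2>\lambda_1$. We have

$$\nu=\sum_j\phi_j\epsilon_jU_j,\qquad\dot\phi_j=g(-\lambda_j\phi_j+\kappa a),\qquad\phi_j(0)=1,$$

and $a=\sum_j\phi_j\epsilon_j^2$. As long as $a\ge0$, variation of constants gives $0<\phi_j\le\phi_1$. Hence $a$ never reaches zero. With $R=\|\nu\|\le\phi_1$ we get $\epsilon_1^2R\le a\le R$, and so $\|\theta\|\le C$.

The ratios $\psi_j=\phi_j/\phi_1\in(0,1]$ satisfy, for $j\ge2$,

$$\dot\psi_j=g\Big[-(\lambda_j-\lambda_1)\psi_j+\kappa\frac a{\phi_1}(1-\psi_j)\Big]\le-g(\lambda_2-\lambda_1)\psi_j+\kappa .\tag{16}$$

Since $U_1$ is proportional to $(-\theta_{\rm TLS},1)$ and $a/\phi_1\ge\epsilon_1^2$, we also have $\|\theta-\theta_{\rm TLS}\|\le C\max_{j\ge2}\psi_j$.

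*Step 2: direction and radius.* Put $\vartheta=\theta-\theta_{\rm LS}$ and $Y=(\vartheta^{\rm T}\Sigma_{xx}\vartheta)^{1/2}$. Then $\nu^{\rm T}\Sigma\nu=a^2(\sigma^2+Y^2)$ and $\kappa=(1-g)(\sigma^2+Y^2)$. Eq. 12 becomes

$$\dot v=-ga\,\Sigma_{xx}\vartheta,\qquad\dot a=ga\big[\theta^{\rm T}\Sigma_{xx}\vartheta-g(\sigma^2+Y^2)\big].$$

Therefore $\dot\theta=-g(I+\theta\theta^{\rm T})\Sigma_{xx}\vartheta+g^2(\sigma^2+Y^2)\theta$. Wherever $Y>0$,

$$\dot Y\le g(-\mu Y+Cg).\tag{17}$$

For the radius, ${\rm d}R^2/{\rm d}t=-2g^2\nu^{\rm T}\Sigma\nu$. Using $a^2g=\beta(1-g)$, this gives

$$\frac{{\rm d}R^4}{{\rm d}t}=-4\beta^2(1+\|\theta\|^2)(\sigma^2+Y^2)(1-g)^2.\tag{18}$$

Using instead $g\ge\beta/(R^2+\beta)$, it gives

$$\frac{{\rm d}R^4}{{\rm d}t}\le-\lambda_1\beta^2\ \text{ if }R^2\ge\beta,\qquad\frac{{\rm d}R^2}{{\rm d}t}\le-\frac{\lambda_1}2R^2\ \text{ if }R^2\le\beta.\tag{19}$$

Finally, $R\le1$ and Step 1 imply $\beta/2\le g\le C\beta/R^2$.

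*Step 3: constant nudging.* Define $t_\beta$ by $R^2=\beta$. By Eq. 19, $t_\beta\le1/(\lambda_1\beta^2)$, and for $t\le t_\beta$ we have $R^4\ge\beta^2(1+\lambda_1(t_\beta-t))$. Hence $g\le C(1+t_\beta-t)^{-1/2}$. This bound increases with $t$, so integrating Eq. 17 proves Eq. 7.

It follows that $\int_0^{t_\beta}(\|\vartheta\|+g)\,{\rm d}t\le C/\beta$. Integrating Eq. 18 up to $t_\beta$ now yields

$$1-\beta^2=4\beta^2\sigma^2(1+\|\theta_{\rm LS}\|^2)\big(t_\beta+O(1/\beta)\big),$$

which is Eq. 6. For $t\ge t_\beta$ we have $g\ge\frac12$ and $\kappa\le CR^2/\beta\le C\exp(-\lambda_1(t-t_\beta)/2)$. Eq. 16 then proves Eq. 8.

*Step 4: fading nudging.* Let $\alpha\le\frac12$ and choose $t_0$ with $\alpha/(1+t_0)\le\lambda_1/4$. Since $\int\beta^2=\infty$, Eq. 19 forces $R^2\le\beta$ at some time after $t_0$. From then on ${\rm d}\log(R^2/\beta)/{\rm d}t\le-\lambda_1/4$. So $g\ge\frac12$ and $\kappa\to0$, and Eq. 16 gives $\theta\to\theta_{\rm TLS}$.

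Let $\frac12<\alpha\le1$. For small $\beta_0$, Eq. 18 gives $R^4\ge1-C\int\beta^2\ge\frac12$. Then $g\to0$ while $\int g=\infty$, and Eq. 17 gives $Y\to0$. ∎

### Proving Theorem 4 (no self-connections)

The flow satisfies $\int\|\dot W\|^2\le\ell(0)$. If its lifetime is finite, the weights therefore converge, and the limit cannot be regular. Assume from now on an infinite lifetime. By Cauchy–Schwarz, $\|W(t)\|^2=o(t)$. Constants may now depend on the trajectory.

With $\delta=v-a\theta_{\rm LS}$, Eq. 12 gives

$$\ell=\frac g2\,\delta^{\rm T}\Sigma_{xx}\delta+\frac{\beta\sigma^2}2\,\frac{a^2}{a^2+\beta},\qquad p_x=-g\Sigma_{xx}\delta .\tag{20}$$

*Step 1: $\nu$ stays bounded.* Put $f=\ell-\beta\sigma^2/2=\frac g2(\delta^{\rm T}\Sigma_{xx}\delta-\beta\sigma^2)$. By Eq. 11,

$$\dot f\le-\|p_x\|^2\le-2\mu gf-\mu\beta\sigma^2g^2 .$$

Since $|a|\le1+\|W\|$, we have $tg\to\infty$. If $f$ stayed nonnegative, we would eventually have $\dot f\le-2f/t-1/t^2$. That is ${\rm d}(t^2f)/{\rm d}t\le-1$, a contradiction.

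So from some time on, $\ell$ stays below a constant smaller than $\beta\sigma^2/2$. By Eq. 20, $a$ is then bounded and $g\ge c$. Eq. 12 gives $\|\nu\|^2\le C\ell$, a bounded $p$, and, through $\nu^{\rm T}p=2g\ell$,

$$\|p\|^2\ge c\,\ell.\tag{21}$$

*Step 2: a gradient inequality.* Let $\ell_\infty=\lim\ell$ and $\gamma=\|\dot W\|$. We claim that for large $t$,

$$\ell-\ell_\infty\le C(1+\|W\|^2)\,\gamma^2.\tag{22}$$

Suppose $\ell_\infty=0$. Then $a\to0$. By Eq. 11, $1\le|w_o|+\|w_h\|\le|a|+(1+\|W\|)\|w_h\|$. Combining this with $\gamma\ge\|w_h\|\,\|p\|$ and Eq. 21 proves the claim.

Suppose $\ell_\infty>0$, so that $\|p\|\ge c$. Consider the times at which $\gamma$ is below a sufficiently small constant. Eq. 11 gives successively

$$\|p_x\|\le\gamma,\qquad|p_o|\ge c/2,\qquad\|w_h\|\le C\gamma,\qquad\|\zeta_h\|\le2\gamma .$$

Choose the sign of $w$ so that $w_o=1-O(\gamma^2)$. The hidden rows of the identity $M\zeta=(\nu^{\rm T}p)w$ read

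$$W_{ho}\,p_o=(I-W_{hh})\zeta_h-W_{h,\rm in}\,p_x-(\nu^{\rm T}p)\,w_h .$$

Thus $\|W_{ho}\|\le C(1+\|W\|)\gamma$, and Eq. 11 gives $|a-1|\le C(1+\|W\|)\gamma^2$. Also $\|\delta\|\le C\gamma$. With $\ell_1=\beta\sigma^2/(2+2\beta)$, Eq. 20 yields

$$|\ell-\ell_1|\le C(1+\|W\|)\gamma^2 .$$

At the remaining times this holds after enlarging $C$, because $\ell$ is bounded. Since $\gamma^2$ is integrable, $\liminf t\gamma^2=0$. Hence $\ell_\infty=\ell_1$, and Eq. 22 follows.

*Step 3: convergence.* By Eq. 22 and $\|W\|^2=o(t)$, eventually $\dot\ell\le-2(\ell-\ell_\infty)/t$. So $\ell-\ell_\infty=O(t^{-2})$, and

$$\int_t^{2t}\|\dot W\|\le\sqrt{t\,(\ell(t)-\ell_\infty)}=O(t^{-1/2}).$$

Summing over dyadic intervals shows that $W$ converges.

*Step 4: regular limits with $\ell_\infty>0$ are unstable.* At such a limit $\gamma=0$. The estimates of Step 2 give $w_h=0$, $W_{ho}=0$, $a=1$ and $W_{o,\rm in}=\theta_{\rm LS}^{\rm T}$. From $w^{\rm T}M_h=0$ we also get $W_{oh}=0$.

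For a unit vector $\chi$ on the hidden neurons, move the weights along the line

$$W_{oh}=s\,\chi^{\rm T}(I-W_{hh}),\qquad W_{o,\rm in}=\theta_{\rm LS}^{\rm T}-s\,\chi^{\rm T}W_{h,\rm in}.$$

On this line $w=(1,s\chi)/\sqrt{1+s^2}$, $a=1/\sqrt{1+s^2}$ and $\delta=0$. Hence

$$\ell=\frac{\beta\sigma^2}{2\,(1+\beta+\beta s^2)},$$

which has a negative second derivative at $s=0$. The linearized gradient flow thus has a positive eigenvalue, and only a null set converges to such limits.

Every other regular limit has $\ell=0$ and is a following state. Lemmas 1 and 2 then give (b). Finally, if the hidden connectivity is acyclic, $I-W_{hh}$ is unit triangular in a suitable ordering. All weights are then regular, which excludes (a). ∎
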